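# Polarization in a Diverse Society: The Limits of Mild Intervention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghtalab, Jackson and Procaccia showed that a slight bias in the data can bring two identical complexity-averse learners to agreement. We ask whether a slight bias can bring *similar* learners to agreement throughout a diverse population. Agents have $r$ uniformly distributed traits, on which their information sources and complexity costs depend affinely. They learn from a class of VC dimension $d$, and a planner supplies a small fraction $\alpha$ of their data. With one trait, a single public feed makes most agents at distance $O(\alpha)$ nearly agree, however large $d$ is. With three or more traits, the best distance that can be guaranteed is $\Theta(\sqrt{\alpha/d})$, provided $d$ is at least a large multiple of $\ln(1/\alpha)$. This limit holds even if all agents have the same source and unlimited data, and the planner knows the society and may lie. To remove the dependence on $d$, it is necessary and sufficient to use $\Theta(\alpha^{-r/2})$ personalized feeds. For two traits we determine the answer when $d$ is also at most $e^{O(1/\alpha)}$, with a sufficiently small constant in the exponent.

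## 1 INTRODUCTION

In a well-known experiment, Lord, Ross and Lepper [14] gave supporters and opponents of capital punishment the same mixed evidence. Both groups reported that it had strengthened their views. Common information, it seems, need not reconcile people who weigh it differently.

Haghtalab, Jackson and Procaccia [7], henceforth HJP, studied polarization among agents who fit hypotheses to examples. In their Subjective Mixture Model, two agents mix the same sources in slightly different proportions. In their Objective Cost Model, two agents sample from one source and pay for the complexity of their beliefs. Both models can produce large disagreement. HJP's main theorem says that the second kind is curable: a small change to the distribution restores agreement.

That theorem concerns agents with exactly the same cost function. In a society, people differ in which explanations they find simple and in which sources they consult, and one broadcast must serve all of them. We cannot expect it to reconcile people who are very different. We can ask that it stop small differences between people from becoming large differences in belief. When is this possible?

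### 1.1 Our Model and Results

Each agent has a type $\theta$, uniform in $[0,1]^r$, whose coordinates we call *traits*. Her data distribution and her bounded complexity cost are affine in $\theta$. This gives population versions of both of HJP's models. A planner replaces an $\alpha$ fraction of everyone's data by examples from a *feed*.

Fix a level of disagreement $\gamma\in(0,1/6]$. An intervention has *tolerance* $\epsilon_0$ if, for every $\epsilon\le\epsilon_0$, two random agents who differ by $\epsilon$ in one trait have expected disagreement at most $\gamma$ once they have enough data. The table bounds the best tolerance that one public feed can guarantee over all societies of VC dimension at most $d$. It assumes $\alpha\le c$ and $d\ge C\ln(1/\alpha)$, and constants depend only on $r$ and $\gamma$.

| Traits | Always achievable | Limit in the worst case |
|---|---|---|
| $r=1$ | $\Omega(\alpha+\sqrt{\alpha/d})$ | $O(\alpha\ln(1/\alpha)+\sqrt{\alpha/d})$ |
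| $r=2$ | $\Omega(\sqrt{\alpha/d})$ | $O(e^{-c/\alpha}+\sqrt{\alpha/d})$ |
| $r\ge3$ | $\Omega(\sqrt{\alpha/d})$ | $O(\sqrt{\alpha/d})$ |

With one trait, the complexity of the world is no obstacle. One feed gathers the population around $O(1/(\alpha\gamma))$ beliefs (Theorem 3.1).

With three traits, the guarantee vanishes as $d$ grows. Our main result (Theorem 4.1) gives societies with a single noiseless source in which nearly identical agents disagree, on average, on more than a sixth of all inputs *under every mild public intervention*. Polarization of this kind survives both more data and perturbation of the data. It also occurs, at a smaller constant level, among agents who have no complexity costs and differ only in their mix of sources (Theorem 4.2).

Personalization changes the picture. For $r\ge3$, a tolerance independent of $d$ can be guaranteed with $O(\alpha^{-r/2})$ feeds and not with $c\alpha^{-r/2}$ feeds (Theorems 3.6 and 4.1).

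A heuristic explains the role of $r$. A feed that promotes $K$ beliefs can give each an advantage of about $\alpha/K$. A belief that suits one type typically costs only about $s^2$ too much for a type at distance $s$. So each promoted belief attracts a region of radius $\sqrt{\alpha/K}$, and together they attract a fraction
$$K(\alpha/K)^{r/2}$$
of society. This grows with $K$ when $r=1$ and shrinks when $r\ge3$.

### 1.2 Related Work

The closest work is HJP [7], from which we take the learning model and the idea of emphasizing examples that confirm a chosen belief. Their lower bound is on the amount of data needed after an intervention. Ours shows that no amount may suffice. Work on replicability and model agreement [5, 10] compares two runs of one algorithm. Other models relate disagreement to the dimension of the state or of the opinion space [9, 13]. Here the threshold lies in the dimension of the differences between people.

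Smoothed analysis bounds the number and stability of optimal solutions under random perturbation [2, 6, 12, 15], with bounds that deteriorate polynomially in the size of the problem. Theorem 3.5 belongs to this tradition. It adapts the isolation argument of [2, 16] and serves as a benchmark. Our other results concern optimally designed perturbations, which remove the dependence on $d$ for one trait and gain only a constant factor, in the worst case, for three. We know of no earlier threshold of this kind.

Several proof ideas are borrowed. Lemma 3.3 adapts Bang's solution of the plank problem [1]. Lemma 2.1 expresses the quadratic accuracy familiar from polyhedral approximation of convex bodies [4]. Our hard instances resemble Derrida's random energy model [3], and Claim 4.6 is a union bound of the kind used in list decoding of random codes [17].

## 2 PRELIMINARIES

Inputs lie in $\mathcal X$ and labels in $\mathcal Y=\{-1,+1\}$. For a hypothesis $f$, let $\ell_f(x,y)=\mathbb I(f(x)\ne y)$ and $\mathrm{err}_{\mathcal D}(f)=\mathbb E_{\mathcal D}[\ell_f]$. Unmarked norms are Euclidean. We make the usual measurability assumptions, and assume that empirical minimizers exist.

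### 2.1 Societies and Interventions

A *society* with $r$ traits consists of a class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$, and, for each $\theta\in[0,1]^r$, a distribution $\mathcal D_\theta$ on $\mathcal X\times\mathcal Y$ and a complexity function $\phi_\theta:\mathcal F\to[0,1/2]$. Both are affine in $\theta$, and all $\mathcal D_\theta$ have the same marginal $\mu$ on $\mathcal X$. Disagreement is $\Delta(f,g)=\Pr_{x\sim\mu}[f(x)\ne g(x)]$.

A distribution is *realizable* if some $f^*\in\mathcal F$ has zero error on it. We single out two kinds of society.

- In an *objective* society, every $\mathcal D_\theta$ equals one realizable distribution $\mathcal D$.
- In a *subjective* society, $\phi_\theta\equiv0$, and $\mathcal D_\theta$ mixes finitely many fixed realizable *sources* with weights affine in $\theta$.

A *feed* is any distribution on $\mathcal X\times\mathcal Y$. An *intervention of strength $\alpha$ with $T$ feeds* assigns one of $T$ feeds $\mathcal P_\theta$ to each type, who then samples from
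$$\widetilde{\mathcal D}_\theta=(1-\alpha)\mathcal D_\theta+\alpha\mathcal P_\theta .$$
It is *public* if $T=1$. In an objective society, it is *truthful* if $f^*$ has zero error on every feed.

### 2.2 Beliefs and Polarization

An agent of type $\theta$ draws $m$ independent examples from $\widetilde{\mathcal D}_\theta$ and minimizes empirical error plus $\phi_\theta$, breaking ties arbitrarily. Write
$$\mathrm{cost}_\theta(f)=\mathrm{err}_{\widetilde{\mathcal D}_\theta}(f)+\phi_\theta(f),\qquad \mathcal F^\theta_\tau=\{f:\mathrm{cost}_\theta(f)\le\inf_g\mathrm{cost}_\theta(g)+\tau\}.$$
By uniform convergence for VC classes, there is
$$m_{\tau,\delta}\in O\big(\tau^{-2}(d+\ln(1/\delta))\big)\tag{1}$$
such that, for $m\ge m_{\tau,\delta}$, all empirical errors are within $\tau/2$ of their means with probability at least $1-\delta$. The agent's belief then lies in $\mathcal F^\theta_\tau$.

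For $\epsilon\le1/2$, choose $j\in[r]$ uniformly, and choose $\theta$ uniformly subject to both $\theta$ and $\theta'=\theta+\epsilon\mathbf e_j$ lying in the cube. Let $\mathrm{pol}(\epsilon,m)$ be the expected disagreement between the beliefs of two agents with these types. Each of $\theta,\theta'$ has density at most $2$.

### 2.3 Curvature

**Lemma 2.1.** *Let $L_\theta(f)$ be affine in $\theta\in\mathbb R^r$, uniformly bounded on the cube, and have partial derivatives in $[-2,2]$. Let $V(\theta)=\inf_fL_\theta(f)$ and*
$$\omega_s(\theta)=\max_{\|u\|_\infty\le s}\big[2V(\theta)-V(\theta+u)-V(\theta-u)\big].$$

*(a) If $L_\theta(f)\le V(\theta)+\tau$ and $\|\vartheta-\theta\|_\infty\le s$, then $L_\vartheta(f)\le V(\vartheta)+\omega_s(\theta)+2\tau$.*

*(b) $\int_{[0,1]^r}\omega_s\le4r^3s^2$.*

*Proof.* For (a), note that $L_\vartheta(f)=2L_\theta(f)-L_{2\theta-\vartheta}(f)\le2V(\theta)+2\tau-V(2\theta-\vartheta)$.

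For (b), $V$ is concave, so the bracket is nonnegative, even and convex in $u$. The cube $[-s,s]^r$ lies in the convex hull of the points $\pm rs\,\mathbf e_j$. Hence $\omega_s$ is at most the sum over $j$ of the bracket at $u=rs\,\mathbf e_j$. Restrict $V$ to a line in direction $j$, and let $H(z)=V(z)-V(z-rs)$, so that $|H|\le2rs$. The integral of the $j$th bracket along this line is
$$\int_0^1[H(z)-H(z+rs)]\,dz=\int_0^{rs}H-\int_1^{1+rs}H\le4r^2s^2 .\qquad\blacksquare$$

Under a public intervention, the lemma applies to the affine extension of $\mathrm{cost}_\theta$.

## 3 PREVENTING POLARIZATION

Throughout this section, $\alpha\in(0,1/5]$ and $\gamma\in(0,1)$.

In objective societies all our feeds will be truthful. Then $\mathrm{cost}_\theta(f^*)\le1/2$, so every $f\in\mathcal F^\theta_{1/10}$ has $\mathrm{err}_{\mathcal D}(f)\le0.6/(1-\alpha)\le3/4$. We only use sets $\mathcal F^\theta_\tau$ with $\tau\le1/10$. In analyzing these sets for an objective society, we may therefore discard all hypotheses of error above $3/4$, and we do so.

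### 3.1 One Trait

**Theorem 3.1.** *Every society with one trait admits a public intervention of strength $\alpha$, truthful if the society is objective, such that $\mathrm{pol}(\epsilon,m)\le\gamma$ for all $\epsilon\le\epsilon_0$ and $m\ge m_0$, where*
$$\epsilon_0\in\Omega(\alpha\gamma^2),\qquad m_0\in O\big((\alpha\gamma)^{-4}(d+\ln(1/\gamma))\big).$$
*Moreover, there are $O(1/(\alpha\gamma))$ hypotheses such that, for $m\ge m_0$, a random agent's expected disagreement with the nearest of them is at most $\gamma$.*

The feed will give equal time to a panel of representatives. We first describe what a representative with belief $g$ broadcasts.

**Lemma 3.2.** *There are feeds $\mathcal P_g$, bounded functions $\zeta,\zeta'$, and a symmetric $\rho:\mathcal F^2\to[0,1]$ with $\rho(g,g)=0$, such that*
$$\mathrm{err}_{\mathcal P_g}(f)=\rho(f,g)+\zeta(f)+\zeta'(g),\qquad\rho(f,g)\ge\Delta(f,g)/8 .$$
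*In an objective society the feeds are truthful.*

*Proof.* If the society is not objective, draw $x\sim\mu$ and label it by $g$. Take $\rho=\Delta$ and $\zeta=\zeta'=0$.

If it is objective, draw an example from $\mathcal D$ and, if $g$ errs on it, replace it once by a fresh draw. This feed has density $1-\ell_g+\mathrm{err}_{\mathcal D}(g)$ with respect to $\mathcal D$, so
$$\mathrm{err}_{\mathcal P_g}(f)=\mathrm{err}_{\mathcal D}(f)-\mathrm{Cov}_{\mathcal D}(\ell_f,\ell_g).$$
This has the required form with $\rho(f,g)=\frac12\mathrm{Var}_{\mathcal D}(\ell_f-\ell_g)$. The errors of $f$ and $g$ differ by at most $\min\{\Delta(f,g),3/4\}$. Hence $\rho\ge\frac12(\Delta-\frac34\Delta)$. ∎

Let $\mathrm{base}_\theta(f)=(1-\alpha)\mathrm{err}_{\mathcal D_\theta}(f)+\phi_\theta(f)+\alpha\zeta(f)$. Each representative's broadcast affects the others, so their beliefs must be chosen jointly.

**Lemma 3.3.** *For any types $\theta_1,\dots,\theta_K$ and any $\tau>0$, there are $g_1,\dots,g_K$ such that, under the public feed $\frac1K\sum_i\mathcal P_{g_i}$,*
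$$\mathrm{cost}_{\theta_i}(f)\ge\mathrm{cost}_{\theta_i}(g_i)+\frac{\alpha}{8K}\Delta(f,g_i)-\tau\qquad\text{for all }i,f.$$

*Proof.* Starting from any panel, replace a single member whenever this lowers
$$\Psi=\sum_i\mathrm{base}_{\theta_i}(g_i)+\frac\alpha K\sum_{i<j}\rho(g_i,g_j)$$
by more than $\tau$. Since $\Psi$ is bounded, the process stops. At that point, for all $i$ and $f$,
$$\mathrm{base}_{\theta_i}(f)+\frac\alpha K\sum_{j\ne i}\rho(f,g_j)\ge\mathrm{base}_{\theta_i}(g_i)+\frac\alpha K\sum_{j\ne i}\rho(g_i,g_j)-\tau .$$
Up to an additive constant, $\mathrm{cost}_\theta(f)=\mathrm{base}_\theta(f)+\frac\alpha K\sum_j\rho(f,g_j)$. The omitted term $j=i$ is $\frac\alpha K\rho(f,g_i)$ on the left and zero on the right. ∎

**Lemma 3.4.** *Divide $[0,1]^r$ into $K^r$ equal cubic cells, and give cell $i$ a hypothesis $g_i$. Suppose $\Delta(f,g_i)\le R(\theta)$ whenever $\theta$ is in cell $i$ and $f\in\mathcal F^\theta_\tau$, where $\int R\le\gamma/12$. Then $\mathrm{pol}(\epsilon,m)\le\gamma$ for $\epsilon\le\gamma/(6K)$ and $m\ge m_{\tau,\gamma/6}$.*

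*Proof.* The two types lie in different cells with probability at most $2K\epsilon\le\gamma/3$. By (1), some belief falls outside its near-optimal set with probability at most $\gamma/3$. Otherwise the disagreement is at most $R(\theta)+R(\theta')$, whose expectation is at most $4\int R\le\gamma/3$. ∎

*Proof of Theorem 3.1.* Let $K=\lceil400/(\alpha\gamma)\rceil$ and $\tau=K^{-2}$. Apply Lemma 3.3 to the midpoints of the $K$ cells. If $\theta$ is in cell $i$ and $f\in\mathcal F_\tau^\theta$, Lemmas 3.3 and 2.1(a) give
$$\Delta(f,g_i)\le\frac{8K}\alpha\big(\omega_{1/(2K)}(\theta)+3\tau\big)=:R(\theta).$$
By Lemma 2.1(b), $\int R\le32/(\alpha K)\le\gamma/12$, so Lemma 3.4 applies. A random agent's expected disagreement with her cell's hypothesis is at most $\gamma/12+\gamma/6$. ∎

### 3.2 Many Traits

With more traits, one feed still achieves a tolerance that depends on $d$.

**Theorem 3.5.** *Every society admits a public intervention of strength $\alpha$, truthful if the society is objective, such that $\mathrm{pol}(\epsilon,m)\le\gamma$ for all $\epsilon\le\epsilon_0$ and $m\ge m_0$. Here $\epsilon_0\in\Omega\big(\sqrt{\alpha\gamma^5/(r^3d)}\big)$, and $m_0$ is polynomial in $d,1/\alpha,1/\gamma$.*

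*Proof.* A *probe* is a random pair of examples $(z,z')$. In an objective society these are independent draws from $\mathcal D$. Otherwise they are $(x,+1)$ and $(x,-1)$ with $x\sim\mu$. Let $\sigma_f=\ell_f(z)-\ell_f(z')\in\{-1,0,1\}$, and say that the probe *separates* $f$ and $g$ if $\sigma_f\ne\sigma_g$.

Separation has probability at least $\rho(f,g)$. In the objective case, this is because $(\sigma_f-\sigma_g)^2$ is at most $4$ and has mean $4\rho(f,g)$. In the other case it is immediate. By Sauer's lemma, the separation events induce at most $(2ek/d)^{2d}$ patterns on $k\ge d$ probes, so they have VC dimension $O(d)$. Uniform convergence therefore gives $k\in O(d/\gamma^2)$ probes such that any $f,g$ with $\Delta(f,g)>\gamma/4$ are separated by at least $\gamma k/64$ of them.

Take independent uniform $u_i\in[0,1]$, and let the feed put mass $u_i/k$ on $z_i$ and $(1-u_i)/k$ on $z_i'$. Let $t=\alpha\gamma^2/(3072k)$ and fix $\theta$. Call a probe *contested* if it separates two members of $\mathcal F^\theta_t$.

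Probe $i$ divides $\mathcal F$ into at most three classes according to $\sigma_f$. If it is contested, two classes have infimal costs within $t$ of each other. Given the other weights, the difference of two such infima is affine in $u_i$, with slope at least $\alpha/k$ in absolute value. So the probe is contested with probability at most $6tk/\alpha$. By Markov's inequality, $\mathcal F_t^\theta$ has $\Delta$-diameter above $\gamma/4$ with probability at most $384tk/(\alpha\gamma)=\gamma/8$. Fix weights for which the set of such $\theta$ has volume at most $\gamma/8$.

Let $\epsilon^2\le\gamma t/(64r^3)$ and $m\ge m_{t/4,\gamma/8}$. Each of the following fails with probability at most $\gamma/4$:

- $\mathcal F^\theta_t$ has diameter at most $\gamma/4$;
- the two beliefs lie in $\mathcal F^\theta_{t/4}$ and $\mathcal F^{\theta'}_{t/4}$;
- $\omega_\epsilon(\theta')\le t/2$, by Lemma 2.1(b) and Markov's inequality.

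When all three hold, Lemma 2.1(a) places both beliefs in $\mathcal F_t^\theta$, so they disagree by at most $\gamma/4$. ∎

Enough personalization removes the dependence on $d$.

**Theorem 3.6.** *Let $K=\lceil\sqrt{700r^3/(\alpha\gamma)}\rceil$. Every society admits an intervention of strength $\alpha$ with $K^r$ feeds, truthful if the society is objective, such that $\mathrm{pol}(\epsilon,m)\le\gamma$ for all $\epsilon\le\gamma/(6K)$ and $m\ge m_{K^{-2},\gamma/6}$.*

*Proof.* Let $\tau=K^{-2}$, and apply Lemma 2.1 to $\mathrm{base}_\theta$. In each of the $K^r$ cells, choose $\theta_i$ at which $\omega_{1/K}$ is at most its average over the cell. Let $g_i$ minimize $\mathrm{base}_{\theta_i}$ up to $\tau$, and assign $\mathcal P_{g_i}$ to the cell. For $\theta$ in the cell and $f\in\mathcal F_\tau^\theta$,
$$\alpha\rho(f,g_i)\le\mathrm{base}_\theta(g_i)-\mathrm{base}_\theta(f)+\tau\le\omega_{1/K}(\theta_i)+3\tau .$$
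Thus Lemma 3.4 applies, with $\int R\le56r^3/(\alpha K^2)\le\gamma/12$. ∎

## 4 POLARIZATION THAT CANNOT BE PREVENTED

In this section $r$ is fixed, and $c,C$ are positive constants that depend only on $r$. The society is constructed before the intervention is chosen, and feeds need not be truthful.

**Theorem 4.1 (Main).** *Let $\alpha\le c$ and $d\ge C\ln(1/\alpha)$. Let $T=1$ if $r\le2$, and let $1\le T\le c\alpha^{-r/2}$ if $r\ge3$. Put*
$$\epsilon_0=C\cdot\begin{cases}\alpha\ln(1/\alpha)+\sqrt{\alpha/d}&r=1,\\ e^{-c/\alpha}+\sqrt{\alpha/d}&r=2,\\ \sqrt{\alpha\ln(2T)/d}&r\ge3.\end{cases}$$
*There is an objective society with $r$ traits and VC dimension $d$ in which every intervention of strength $\alpha$ with $T$ feeds has $\mathrm{pol}(\epsilon,m)>1/6$ for all $\epsilon\in[\epsilon_0,1/2]$ and $m\ge Cd^3/\alpha^2$.*

**Theorem 4.2.** *Let $r\ge3$, $\alpha\le c$ and $d\ge C/\alpha$. There is a subjective society with $r$ traits, $6(r+1)$ sources and VC dimension at most $d$ in which every public intervention of strength $\alpha$ has $\mathrm{pol}(\epsilon,m)>1/120$ for all $\epsilon\in[C/\sqrt d,1/2]$ and $m\ge Cd^3$.*

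### 4.1 A Crowded Space of Beliefs

Both constructions scatter many mutually distant beliefs over the type space. A feed rewards each belief by a linear function of its predictions. The next lemma says that, for *every* such reward, most agents still choose a belief located very near their ideal point. Let $\kappa=1/(1000r^2)$, and define
$$G_1(t)=t^{-1/2}\ln(9/t),\qquad G_2(t)=\ln(9/t),\qquad G_r(t)=1\quad(r\ge3).$$

**Lemma 4.3.** *There are $c_0,C_0>0$, depending only on $r$, with the following property. Let $\alpha,t\in(0,1]$ and positive integers $n,T$ satisfy*
$$n\ge C_0\ln(2/\alpha),\qquad nt\ge C_0\ln(2T),\qquad T\alpha^{r/2}G_r(t)\le c_0.\tag{2}$$
*Then there are a nonempty code $W\subseteq\{0,1\}^n$, with Hamming weights at most $0.6n$ and pairwise distances at least $0.4n$, and sites $a_w\in[0,1]^r$ for $w\in W$, such that the following holds.*

*For every $h\in\mathbb R^n$ with $\|h\|_1\le1$, there is a set $B_h$ of volume at most $1/(100T)$ such that, whenever*

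- *$a\in[0,1]^r\setminus B_h$,*
- *$\kappa\|b-a\|^2\le Q(b)\le\|b-a\|^2$ for all $b\in[0,1]^r$, and*
- *$w$ minimizes $Q(a_w)-\alpha\langle h,w\rangle$ over $W$ up to $\alpha t$,*

*we have $\|a_w-a\|<2\sqrt{\alpha t/\kappa}$.*

*Proof.* Assume $c_0\le1$ and $C_0\ge2$. The constants $C$ below do not otherwise depend on $c_0,C_0$. Divide the cube into $M=\lceil\sqrt{r/(\alpha t)}\rceil^r$ equal cells, each of squared diameter at most $\alpha t$. Set
$$\nu=\frac1{200T},\qquad\Lambda=M\ln\frac e\nu+\frac{2n}\nu\ln\frac9t,\qquad N=\lceil2^{n/100}\rceil,\qquad p=\frac\Lambda N .$$
By (2), $1/t\le n$ and $T\le\alpha^{-r/2}$, so $\Lambda\le C(n/\alpha)^C$. For large $C_0$, this gives $p\le2^{-n/200}$.

Draw $N$ codewords and their sites independently and uniformly. By Hoeffding's inequality, the weight and distance conditions fail with probability at most $N^2e^{-n/50}$, which is below $1/4$ for large $C_0$.

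For $v$ uniform in $\{0,1\}^n$, let $q(h)$ be the largest number with $\Pr[\langle h,v\rangle\ge q(h)]\ge p$. Define the *excess* $\xi_h(v)=\langle h,v\rangle-q(h)$. For $h,h'$ in the $\ell_1$ unit ball,
$$\Pr[\xi_h>0]<p\le\Pr[\xi_h\ge0],\qquad\xi_h\le1,\qquad|\xi_h-\xi_{h'}|\le2\|h-h'\|_1 .$$
For $u\in(0,1]$, fix a $(u/4)$-net $\mathcal N_u$ of this ball in the $\ell_1$ norm. By the usual volume bound, we may take $|\mathcal N_u|\le(9/u)^n$.

**Claim 4.4.** *There is an absolute $\beta>0$ such that $\Pr[\xi_h>s]\le2pe^{-\beta ns}$ for all $s\ge0$.*

*Proof of Claim.* Let $\eta=1/200$, $s_0=2/(\eta n)$ and $A_s=\{v:\xi_h(v)>s\}$. Then $|A_s|\le2^{(1-\eta)n}$. At least $(1-\eta/2)n$ coordinates have $|h_j|\le s_0$. Flipping any one of them takes a point of $A_{s+s_0}$ to a point of $A_s$.

The edge-isoperimetric inequality [8] states that the degrees in the subgraph of the hypercube induced by a set $A$ sum to at most $|A|\log_2|A|$. Hence
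$$(1-\eta/2)n\,|A_{s+s_0}|\le(1-\eta)n\,|A_s|,$$
and $|A_{s+s_0}|\le e^{-\eta/2}|A_s|$. Iterating proves the claim with $\beta=\eta^2/4$. ∎

Call a cell *$h$-occupied* if it contains the site of a codeword with $\xi_h\ge-t$.

**Claim 4.5.** *With probability at least $1-9^{-n}$, for every $h$, fewer than $\nu M$ cells are not $h$-occupied.*

*Proof of Claim.* Fix $h'\in\mathcal N_t$ and let $j=\lceil\nu M\rceil$. The probability that some $j$ cells contain no site of a codeword with $\xi_{h'}\ge0$ is at most
$$\binom Mj\Big(1-\frac{pj}M\Big)^N\le(e/\nu)^je^{-\Lambda j/M}\le(t/9)^{2n}.$$
Take a union bound over $\mathcal N_t$. Passing from the nearest net point to $h$ changes each excess by at most $t/2$. ∎

Call $u$ a *level* if $u=2^it\le1$ for an integer $i\ge0$. Let $S_h(u)$ be the sum of $\xi_h(w)$ over the codewords with $\xi_h(w)\ge u$.

**Claim 4.6.** *With probability at least $1-2\cdot9^{-n}$, for every $h$ and every level $u$,*
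$$S_h(u)\le C\Big(\ln\frac9u+\frac\Lambda ne^{-\beta nu/4}\Big).$$

*Proof of Claim.* Fix $h'\in\mathcal N_u$, and let $Y_w=\xi_{h'}(w)\,\mathbb I(\xi_{h'}(w)\ge u/2)$. Integrating the tail bound of Claim 4.4 gives
$$\mathbb E\,e^{\beta nY_w/2}\le1+4pe^{-\beta nu/4}.$$
The codewords are independent. By Markov's inequality, except with probability $(u/9)^{2n}$,
$$\frac{\beta n}2\sum_wY_w\le4\Lambda e^{-\beta nu/4}+2n\ln\frac9u .$$
A union bound over net points and levels costs at most $\sum_u(u/9)^n\le2\cdot9^{-n}$. If $h'$ is the net point nearest to $h$ and $\xi_h(w)\ge u$, then $Y_w\ge\xi_h(w)/2$. So $S_h(u)\le2\sum_wY_w$. ∎

Fix an outcome satisfying the code conditions and Claims 4.5 and 4.6. Let $B_h$ be the union of the cells that are not $h$-occupied and the closed balls of radius $2\sqrt{\alpha\xi_h(w)/\kappa}$ about the sites with $\xi_h(w)\ge t$.

Let $a,Q,w$ be as in the lemma. Comparing $w$ with a codeword that occupies the cell of $a$ gives
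$$\kappa\|a_w-a\|^2\le\alpha(\xi_h(w)+3t).$$
If $\xi_h(w)\ge t$, this puts $a$ in $B_h$, a contradiction. So $\xi_h(w)<t$, and the desired bound on $\|a_w-a\|$ follows.

It remains to bound the volume of the balls. We have
$$\sum_{w:\,\xi_h(w)\ge t}\xi_h(w)^{r/2}\le C\Big(G_r(t)+t^{r/2-1}\frac\Lambda ne^{-\beta nt/4}\Big).\tag{3}$$
Indeed, for $r\le2$ the left side is at most $t^{r/2-1}S_h(t)$. For $r\ge3$ it is at most $2^{r/2}\sum_uu^{r/2-1}S_h(u)$, summed over levels. In that case $\sum_uu^{r/2-1}\ln(9/u)\le C$, which is where the third trait matters. Since $nt\ge1$, the sum $\sum_uu^{r/2-1}e^{-\beta nu/4}$ is at most $C$ times its first term. This proves (3).

Next, $t^{r/2-1}\ln(9/t)\le CG_r(t)$ for every $r$. The definition of $\Lambda$ and (2) therefore give
$$\alpha^{r/2}t^{r/2-1}\frac\Lambda n\le C\Big(\frac{\ln(2T)}{nt}+T\alpha^{r/2}G_r(t)\Big)\le C .$$
So the balls have total volume at most
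$$C\big(\alpha^{r/2}G_r(t)+e^{-\beta nt/4}\big)\le C\big(c_0/T+(2T)^{-\beta C_0/4}\big).$$
For small $c_0$ and large $C_0$, this is at most $\nu$. The unoccupied cells add at most $\nu$. ∎

### 4.2 Objective Societies

*Proof of Theorem 4.1.* Let $n=d-1$ and $t=\max\{C_0\ln(2T)/n,\ t_r\}$, where
$$t_1=C_1\alpha\ln^2(1/\alpha),\qquad t_2=9e^{-c_0/\alpha},\qquad t_r=0\quad(r\ge3),$$
and $C_1$ is a large constant. For suitable $c,C$ in the theorem, $t\le1$, condition (2) holds, and $4\sqrt{\alpha t/\kappa}\le\epsilon_0$. Take the code and sites from Lemma 4.3.

Let $\mathcal X=\{x_0,\dots,x_n\}$, and let $\mathcal F$ contain all functions from $\mathcal X$ to $\mathcal Y$. The distribution $\mathcal D$ labels every point $+1$. It gives mass $1/2$ to $x_0$ and $1/(2n)$ to each other point. For $w\in W$, let $f_w$ be negative exactly on $\{x_j:w_j=1\}$. Then $\mathrm{err}_{\mathcal D}(f_w)\le0.3$, and distinct codewords give hypotheses with disagreement at least $1/5$. Set
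$$\phi_\theta(f_w)=0.3-(1-\alpha)\mathrm{err}_{\mathcal D}(f_w)+\frac{\|a_w\|^2-2\langle\theta,a_w\rangle+r}{20r}\in[0,0.4],$$
and give every other hypothesis complexity $1/2$. These costs are affine in $\theta$.

For a feed $\mathcal P$, put $h_j=\mathcal P(x_j,-1)-\mathcal P(x_j,+1)$ for $j\in[n]$, so that $\|h\|_1\le1$. Up to a term independent of $w$,
$$\mathrm{cost}_\theta(f_w)=\frac{\|a_w-\theta\|^2}{20r}-\alpha\langle h,w\rangle .$$
Each $f_w$ costs at most $0.4+\alpha$, and every other hypothesis costs at least $1/2$. Hence $\mathcal F^\theta_{\alpha t}$ contains only hypotheses $f_w$.

Let $B$ be the union of the sets $B_h$ over the $T$ feeds. Its volume is at most $1/100$. By Lemma 4.3, if $\theta\notin B$ and $f_w\in\mathcal F_{\alpha t}^\theta$, then $\|a_w-\theta\|<\epsilon_0/2$, whichever feed $\theta$ receives.

Both types avoid $B$ with probability at least $0.96$. Since $t\ge1/d$, we have $m\ge m_{\alpha t,1/100}$, so both beliefs are $\alpha t$-optimal with probability at least $0.98$. When both events occur, the agents choose different codewords, because their types are at least $\epsilon_0$ apart. Thus $\mathrm{pol}(\epsilon,m)\ge0.94/5>1/6$. ∎

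HJP allow the planner to choose any realizable distribution within $L_1$ distance $\alpha$ of $\mathcal D$. The proof covers these too, with adjusted constants. The signed measure $\widetilde{\mathcal D}-(1-\alpha)\mathcal D$ then has $L_1$ norm at most $2\alpha$, so we apply Lemma 4.3 with $2\alpha$ in place of $\alpha$.

### 4.3 Subjective Societies

We now produce the quadratic cost from prediction errors alone. The new difficulty is that the planner can also act on the inputs that encode this cost.

*Proof of Theorem 4.2.* Let $n=\lfloor(d-3)/(2r+1)\rfloor$ and $t=\max\{C_0,19r\}/(\alpha n)$. For suitable $c,C$, Lemma 4.3 applies with $T=1$.

**The society.** The domain consists of the following parts, each with mass spread uniformly within it:

- three *anchor* points, of total mass $19/20$;
- a block $X_0$ of $n$ points and mass $1/40$;
- for each $j\in[r]$, two *side blocks* $X_j,\bar X_j$, each of $n$ points and mass $1/(80r)$.

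A source is indexed by an anchor point, a sign, and $j\in\{0,\dots,r\}$. Its labeling is negative on that anchor point and positive on the other two, and it equals the given sign on $X_0$. It is negative on all side blocks, except that it is positive on $X_j$ if $j\ge1$. Type $\theta$ gives weight $\theta_j/(6r)$ to each source with index $j\ge1$, and divides the rest equally among those with $j=0$. The probability of a positive label is thus $2/3$ on the anchors, $1/2$ on $X_0$, $\theta_j/r$ on $X_j$, and $0$ on $\bar X_j$.

Let $U(z)=(1+z)/3$ and $\bar U(z)=(2-z+z^2/r)/3$. Both are strictly monotone maps from $[0,1]$ into $[1/3,2/3]$. The class $\mathcal F$ contains the source labelings. For each $w\in W$, it also contains every function that

- is positive on the anchors,
- is negative on $X_0$ exactly on the support of $w$, and
- is positive on exactly $\lfloor nU(a_{w,j})\rfloor$ points of $X_j$ and $\lfloor n\bar U(a_{w,j})\rfloor$ points of $\bar X_j$, for each $j$.

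The sources are realizable, and the VC dimension is at most $|\mathcal X|\le d$.

On the anchors, source labelings have error rate $4/9$ and all other hypotheses have error rate $1/3$. So on $\mathcal D_\theta$ a source labeling is worse than every other kind of hypothesis by at least $\frac{19}{180}-\frac1{20}=\frac1{18}$. For small $\alpha$ and large $n$, no source labeling lies in $\mathcal F^\theta_{1/n}$.

**The cost of a codeword.** Fix a feed $\mathcal P$, and define $h$ from its restriction to $X_0$ as before. Ignoring rounding, the error of $\mathcal D_\theta$ on $X_j\cup\bar X_j$ at $z=a_{w,j}$ is
$$\frac1{80r}\Big[\frac{\theta_j}r+\Big(1-\frac{2\theta_j}r\Big)U(z)+\bar U(z)\Big].$$
This equals $(z-\theta_j)^2/(240r^2)$ plus a term independent of $z$.

On a side block, the least $\mathcal P$-error with $i$ positive predictions is a constant plus the sum of the $i$ smallest numbers $\mathcal P(x,-1)-\mathcal P(x,+1)$. It is therefore convex in $i$. Interpolating linearly in $i/n$ gives convex functions $E_j,\bar E_j:[0,1]\to[0,1]$, whose slopes on $[1/4,3/4]$ lie in $[-4,4]$. Put
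$$\psi_j=E_j\circ U+\bar E_j\circ\bar U,\qquad\lambda=\frac{1-\alpha}{240r^2},\qquad F_\theta(b)=\lambda\|b-\theta\|^2+\alpha\sum_j\psi_j(b_j).$$
The least cost of a hypothesis with codeword $w$ is $F_\theta(a_w)-\alpha\langle h,w\rangle$, up to a term independent of $w$ and a rounding error of at most $9r/n$. Hence the codeword of any member of $\mathcal F_{1/n}^\theta$ minimizes this expression up to $19r/n\le\alpha t$.

**Most types still face a quadratic cost.** The slopes of $E_j$ and $\bar E_j$ are monotone and bounded on the relevant range. So $\psi_j$ is Lipschitz, and its derivative has a version $\psi_j'$ whose magnitude and total variation are at most $C$. Call $a\in[0,1]^r$ *regular* if
$$|\psi_j'(z)-\psi_j'(a_j)|\le\alpha^{-1/2}|z-a_j|\qquad\text{for all }j\text{ and }z\in[0,1].$$
The Hardy–Littlewood maximal inequality, applied to the variation measure of each $\psi_j'$, shows that irregular points have volume at most $C\sqrt\alpha$.

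Let $\Gamma(a)=a+\frac\alpha{2\lambda}(\psi_j'(a_j))_{j\in[r]}$. For regular $a$ and $\theta=\Gamma(a)$,
$$F_\theta(b)-F_\theta(a)=\lambda\|b-a\|^2+\alpha\sum_j\big[\psi_j(b_j)-\psi_j(a_j)-\psi_j'(a_j)(b_j-a_j)\big].$$
The last term has magnitude at most $\frac12\sqrt\alpha\,\|b-a\|^2$. For small $\alpha$, the function $Q=F_\theta-F_\theta(a)$ therefore meets the condition in Lemma 4.3.

The map $\Gamma$ moves points by at most $C\alpha$, and it changes distances between regular points by a factor in $[1-C\sqrt\alpha,1+C\sqrt\alpha]$. For small $\alpha$, it follows that the images of the regular points outside $B_h$ fill at least $0.98$ of the cube.

With probability at least $0.9$, both types are such images, say $\Gamma(a)$ and $\Gamma(a')$, and both beliefs are $1/n$-optimal. Then $\|a-a'\|\ge\epsilon/2\ge4\sqrt{\alpha t/\kappa}$. By Lemma 4.3 the two codewords differ, so the beliefs disagree on mass at least $0.4/40$. Hence $\mathrm{pol}(\epsilon,m)\ge0.009>1/120$. ∎

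## 5 DISCUSSION

HJP found that objective polarization yields to mild intervention, while subjective polarization appears stubborn. For similar agents in a diverse population, the worst-case dividing line is the number of ways in which people differ. With one trait, a public feed gives a tolerance independent of $d$ in both models. With three, it cannot guarantee this in either. In the hard objective societies, mild intervention succeeds only if it is personalized.

Our hard societies are random constructions, and we do not claim that real populations resemble them. The positive results assume a planner who knows the society, and they give agreement between most similar agents, not consensus. It would be useful to know which structured classes and costs admit better guarantees.

One case is unresolved. With two traits and $d$ larger than $e^{c/\alpha}$, we do not know whether a tolerance independent of $d$ exists. Theorem 4.1 shows that it could be at most exponentially small in $1/\alpha$. Heuristically, the $k$th promoted belief can attract a share of about $(\alpha/k)^{r/2}$ of society. At $r=2$ these shares form a harmonic series, and the question is whether a planner can always exploit its divergence.
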